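# Long-Run Impact of Fair Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness constraint that is enforced repeatedly acts on a population shaped by its own earlier decisions. Liu, Dean, Rolf, Simchowitz and Hardt (2018) characterized the impact of demographic parity and equal opportunity after one round. We extend their characterization to the steady states of an infinite-horizon model with arbitrary score distributions, arbitrary Markov score updates and any number of groups. Each individual stays for another round with probability $\gamma<1$, and their theorems are the case $\gamma=0$.

Under demographic parity, the steady state is unique apart from ties. It is given by the one-round solution for the distribution of an individual's *running minimum* score, and we give conditions under which every population converges to it. Equal opportunity can have two attracting steady states, one helping the protected group and one harming it. For both criteria we find the exact population share below which long-run harm is possible.

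## 1 Introduction

Borrowers return to their lenders. A repaid loan raises a credit score and makes the next loan easier to obtain, while a default may close off further credit. A bank that must treat groups equally therefore faces, each year, applicants whose scores reflect how it met that obligation before.

Liu et al. (2018) analyzed the first step of this process. Their bank maximizes profit subject to equal selection rates (demographic parity) or equal true positive rates (equal opportunity). Their main theorems, Theorems 6.1 and 6.2, locate the resulting selection rates through the quantiles of the score distributions. These theorems imply that either constraint can lower the mean score of the protected group.

They do not say whether the damage lasts. Repeating the step produces a nonlinear dynamical system whose state consists of one whole distribution per group, with the groups coupled through the bank's optimization. In this work we determine all steady states of that system when the population is gradually renewed.

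### 1.1 Contributions

We keep the decision problem of Liu et al. and repeat it indefinitely. After each round, a fraction $1-\gamma$ of every group is replaced by new entrants. We obtain the following results.

1. We characterize the steady states of demographic parity, of equal opportunity and of a family of constraints containing both (Theorems 5.2 and 5.3). With $\gamma=0$ and two groups, we recover the two main theorems of Liu et al.
   - For demographic parity, the long-run problem reduces exactly to a one-step problem (Corollary 3.1).
   - The one-step outcome can have the wrong sign, in either direction (Proposition 3.2).
2. For monotone score updates, we prove that the demographic parity steady state is stable (Theorem 5.4). It is globally attracting if $\gamma<1/2$, if the protected group is small, or if the selection rate is revised infrequently. It is generically locally attracting for every $\gamma$.
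3. We show that equal opportunity can be bistable, so that history decides between improvement and harm (Proposition 3.3).
4. We give sharp, distribution-free conditions for harm under each criterion (Corollary 3.4). Equal opportunity can cause harm at a wider range of population shares than demographic parity.

### 1.2 Related work

Equal opportunity is due to Hardt et al. (2016). The threshold form of optimal fair policies appears in Corbett-Davies et al. (2017), and has been extended to broad classes of linear constraints by Ben-Porat et al. (2021) and Zeng et al. (2024). These results concern a fixed population. Valdrighi et al. (2026) compare policies after one score update.

D'Amour et al. (2020) simulated the repeated lending model and observed departures from the one-step predictions. Most equilibrium analyses describe each group by one number, either a qualification rate (Mouzannar et al., 2019; Zhang et al., 2020) or the mean of a parametric family (Williams and Kolter, 2019; Paaßen et al., 2019). Paaßen et al. find a stable equilibrium under demographic parity. Zhang et al. are closest to our question. For a myopic institution under either criterion, they prove that an equilibrium exists, and that it is unique under derivative bounds.

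Montaseri and Gohari (2024) allow many qualification levels and a penalty for disparity, and give conditions for a unique stationary state in which the groups coincide. Rateike et al. (2024) and Jabbari and Wang (2026) design policies that meet long-term fairness goals. Multiple equilibria also arise when individuals invest strategically (Liu et al., 2020), a mechanism absent from our model. To our knowledge, no earlier work characterizes all steady states of the two criteria for arbitrary score distributions and score updates.

We borrow several tools from applied probability. The running minimum and the discounted ratio (3) come from the theory of bandit indices (Gittins, 1979; Weber, 1992). Our convergence proof uses the dual kernel of Siegmund (1976) and a discounted form of the reflection map of Harrison and Reiman (1981).

### 1.3 Discussion

Turnover is our main addition to the model. Without it, every population concentrated on unprofitable scores is a steady state, so uniqueness is impossible. As in Liu et al., the institution is myopic and rejection leaves a score unchanged.

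Our description of the steady states is complete, but our stability results are not. We do not prove global convergence for demographic parity in all remaining cases, and we prove no general convergence theorem for equal opportunity.

## 2 Problem Setting

There are at least two groups, indexed by $j$, with positive shares $g_j$ summing to one. When there are exactly two, $\mathsf A$ is the protected group and $\mathsf B$ is the other. Scores lie in $[C]=\{1,\dots,C\}$. Distributions are row vectors, and $|s|$ is the total mass of $s$.

Selecting an individual with score $x$ gives the institution utility $u(x)$ and changes the individual's expected well-being by $\Delta(x)$. The individual succeeds with probability $\rho(x)>0$. We assume that $\rho$ is nondecreasing, that $u$ and $u/\rho$ are strictly increasing, and that $u(1)<0<u(C)$. Let $c_0$ be the lowest score with $u(c_0)>0$. The function $\Delta$ is arbitrary.

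A *selection* from a score distribution $\pi_j$ is a vector $0\le s_j\le\pi_j$. Its *rate* is $|s_j|$ and its *outcome* is $\Delta\mu_j=\langle\Delta,s_j\rangle$. Following Liu et al., we call a negative outcome *active harm* and a positive outcome *improvement*.

Selected individuals draw a new score from a stochastic matrix $P$, and the others keep their scores. Each individual then stays with probability $\gamma\in[0,1)$, and is otherwise replaced by an entrant whose score has distribution $\nu_j$. The next distribution is

$$\pi_j'=(1-\gamma)\nu_j+\gamma(\pi_j-s_j+s_jP).\tag{1}$$

The pair $(\pi_j,s_j)$ is *stationary* if $\pi_j'=\pi_j$. With $\kappa=\gamma/(1-\gamma)$, this means

$$\pi_j=\nu_j+\kappa(s_jP-s_j).\tag{2}$$

If $\Delta$ is the expected score change under $P$, then (2) shows that the group's mean score exceeds that of its entrants by exactly $\kappa\,\Delta\mu_j$.

We call $P$ *monotone* if $P(x,{\ge}y):=\sum_{z\ge y}P(x,z)$ is nondecreasing in $x$ for every $y$. We assume this only where stated.

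**Example 2.1 (Credit scores).** A borrower with score $x$ gains a fixed number of points with probability $\rho(x)$, and otherwise loses a fixed number. Scores are truncated to $[C]$. This update is monotone.

For a distribution $\pi$, define its tail and upper quantiles by

$$S(c)=\sum_{x\ge c}\pi(x),\qquad Q(\beta)=\max\{c:S(c)>\beta\},\qquad Q^+(\beta)=\max\{c:S(c)\ge\beta\}.$$

Here $c\in[C+1]$. We use $Q$ for $\beta<1$ and $Q^+$ for $\beta>0$. Subscripts and accents on $\pi$ carry over to these functions. One distribution *dominates* another if its tail is everywhere at least as large.

### 2.1 The Long-Run Outcome Curve

Let $X_0,X_1,\dots$ be the Markov chain with kernel $P$. This is the score history of someone who is always selected. Let $T$ be an independent age, with $\Pr(T=n)=(1-\gamma)\gamma^n$ for $n\ge0$.

**Definition 2.2 (Running minimum distribution).** Let $\tilde\pi_j$ be the law of $M=\min_{0\le n\le T}X_n$ when $X_0\sim\nu_j$.

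Let $\sigma_c$ be the first time the chain is below $c$. For a function $f$ on scores, put

$$V_cf(x)=\mathbb E_x\sum_{n<\sigma_c}\gamma^nf(X_n),\qquad \tilde f(c)=\frac{V_cf(c)}{V_c\mathbf 1(c)}.\tag{3}$$

Equivalently, $\tilde f(c)=\mathbb E_c[f(X_T)\mid M=c]$. Both $\tilde\pi_j$ and $\tilde f$ are found by solving linear systems that do not involve any policy. At $\gamma=0$ they equal $\nu_j$ and $f$.

The *long-run outcome curve* of group $j$ is

$$O_j(\beta)=\int_0^\beta\tilde\Delta\big(\tilde Q_j(z)\big)\,dz.$$

Section 4 shows that this is the outcome of selecting the top fraction $\beta$ of the group in a stationary population.

### 2.2 Decision Rules and Steady States

The institution maximizes $\sum_jg_j\langle u,s_j\rangle$ for the current population. Under $\mathtt{MaxUtil}$ it is unconstrained. Under $\mathtt{DemParity}$, the rates $|s_j|$ must be equal. Under $\mathtt{EqOpt}$, the true positive rates $\langle\rho,s_j\rangle/\langle\rho,\pi_j\rangle$ must be equal.

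**Definition 2.3 (Steady state).** A steady state of a decision rule is a family of stationary pairs $(\pi_j,s_j)$ such that $(s_j)$ is optimal under that rule for the population $(\pi_j)$.

This is a constrained version of performative stability (Perdomo et al., 2020). We say there are *no ties* if $\sum_jg_ju(x_j)\ne0$ for every choice of scores $(x_j)$.

## 3 Results

The statements in this section follow from the theorems of Section 5. Their proofs are in Appendix B.

### 3.1 From One Step to the Long Run

**Corollary 3.1 (The long run is a one-step problem).** *Under $\mathtt{MaxUtil}$ or $\mathtt{DemParity}$, the steady-state rates and outcomes are exactly the optimal rates and outcomes of the one-step model with distributions $\tilde\pi_j$, utility $u$ and outcome function $\tilde\Delta$.*

One-step results for these two rules therefore have long-run counterparts. The minimum appears because a borrower facing a fixed cutoff receives loans until the first time their score falls below it.

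Applying the one-step model to the original data can give the opposite answer.

**Proposition 3.2 (One step can mislead in both directions).** *There is an instance of Example 2.1 in which $\mathtt{DemParity}$ actively harms $\mathsf A$ in the one-step model but improves $\mathsf A$ in steady state for all $\gamma$ close to one. There is another in which one-step improvement becomes steady-state harm for all $\gamma$ close to one.*

### 3.2 Comparing the Two Criteria

In the one-step model, the optimal rates for either criterion form an interval. For $\mathtt{DemParity}$ this remains true in the long run. For $\mathtt{EqOpt}$ it fails.

**Proposition 3.3 ($\mathtt{EqOpt}$ can be bistable).** *There is an instance of Example 2.1 with five scores in which $\mathtt{EqOpt}$, re-solved every round, has two locally attracting steady states. One improves $\mathsf A$ and the other actively harms $\mathsf A$. In the same instance, $\mathtt{DemParity}$ has a single steady state, which improves $\mathsf A$.*

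The cause is the denominator of the true positive rate. Harmful lending reduces the number of people in $\mathsf A$ who would repay. Raising that group's true positive rate then takes fewer loans, so it becomes cheaper, and the harmful lending continues.

Liu et al. show that harm can occur when $g_{\mathsf A}$ is below a bound that depends on the distributions. We determine the best bound that does not.

**Assumption 1 (Monotone outcomes).** $P$ is monotone, $\Delta$ is nondecreasing, and $u(x)\ge0$ implies $\Delta(x)\ge0$.

Under this assumption, $\mathtt{MaxUtil}$ never causes active harm. If $\tilde\Delta\ge0$ everywhere, neither does any steady state of the two criteria. The remaining case is as follows.

**Corollary 3.4 (Exact population thresholds for harm).** *Consider two groups under Assumption 1, and let $h$ be the highest score with $\tilde\Delta(h)<0$. Define*

$$g^{\mathtt{DemParity}}=\frac{u(C)}{u(C)+|u(h)|},\qquad g^{\mathtt{EqOpt}}=\frac{u(C)}{u(C)+|u(h)|\,\rho(1)/\rho(h)}.$$

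*For each criterion, the following hold.*

*(a) If $g_{\mathsf A}$ exceeds its threshold, no steady state actively harms $\mathsf A$, whatever the entrant distributions.*

*(b) If $g_{\mathsf A}$ is below its threshold, there are entrant distributions, with $\nu_{\mathsf B}$ dominating $\nu_{\mathsf A}$, for which every steady state actively harms $\mathsf A$.*

We always have $g^{\mathtt{EqOpt}}\ge g^{\mathtt{DemParity}}$, and the gap can be large even at $\gamma=0$. One setting in the simulations of Liu et al. has $u\propto\rho-4/5$ and $\Delta\propto\rho-2/3$. As the values of $\rho$ fill out $(0,1]$, the two thresholds tend to $3/5$ and $1$. Thus $\mathtt{EqOpt}$, although safer in their example, has the weaker distribution-free guarantee.

## 4 Stationary Threshold Policies

Fix one group and drop the index $j$. A selection $s$ from $\pi$ is a *threshold selection* with *cutoff* $c\in[C]$ if $s=\pi$ above $c$ and $s=0$ below $c$.

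There is exactly one threshold selection of each rate $\beta$. Its cutoffs are the scores $c$ with $S(c+1)\le\beta\le S(c)$. The smallest is $Q(\beta)$ when $\beta<1$, and the largest is $Q^+(\beta)$ when $\beta>0$.

The following lemma, proved in Appendix A, is the basis of our analysis. The stationary population changes with the selection rate, but its cutoffs can always be read from the single distribution $\tilde\pi$.

**Lemma 4.1.** *For each $\beta\in[0,1]$, there is exactly one stationary pair $(\pi^\beta,s^\beta)$ in which $s^\beta$ is a threshold selection of rate $\beta$. It is continuous in $\beta$ and has the following properties.*

*(a) A score $c$ is a cutoff if and only if $\tilde S(c+1)\le\beta\le\tilde S(c)$. Hence $\pi^\beta$ and $\tilde\pi$ have the same quantiles $Q(\beta)$ and $Q^+(\beta)$. If both inequalities are strict, then $S^\beta(c+1)<\beta<S^\beta(c)$.*

*(b) For every $f$, we have $\langle f,s^\beta\rangle=\int_0^\beta\tilde f(\tilde Q(z))\,dz$.*

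*(c) If $w$ is positive and nondecreasing, then $\beta\mapsto\langle w,s^\beta\rangle/\langle w,\pi^\beta\rangle$ is a continuous increasing bijection of $[0,1]$.*

*(d) If $\tilde S(y)\le\beta$, then $S^\beta(y)\le\gamma\beta+(1-\gamma)\tilde S(y)$.*

### 4.1 Concavity of the Long-Run Outcome Curve

The next proof is the standard optimal stopping argument for the Gittins index of a monotone chain.

**Proposition 4.2.** *If $P$ is monotone and $\Delta$ is nondecreasing, then $\tilde\Delta$ is nondecreasing and $\tilde\Delta\ge\Delta$. In particular, each $O_j$ is concave.*

*Proof.* The number $\tilde\Delta(c)$ averages $\Delta$ over scores at least $c$, so $\tilde\Delta\ge\Delta$.

For real $\lambda$, let $q_\lambda$ be the fixed point of the contraction $q\mapsto\Delta-\lambda+\gamma P\max(q,0)$. Iterating from zero shows that $q_\lambda(x)$ is nondecreasing in $x$. It is also continuous in $\lambda$, and decreases at rate at least one. Thus $q_\lambda(c)=0$ has a unique solution $\lambda_c$, which is nondecreasing in $c$.

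At $\lambda=\lambda_c$, the function $\max(q_\lambda,0)$ equals $q_\lambda$ on scores at least $c$ and vanishes below $c$. Hence $q_\lambda=V_c(\Delta-\lambda)$ on scores at least $c$. Evaluating at $c$ gives $\lambda_c=\tilde\Delta(c)$. Concavity of $O_j$ follows because $\tilde Q_j$ is nonincreasing. ∎

## 5 Proofs of Main Theorems

Call a weight $w$ *admissible* if it is positive and nondecreasing and $u/w$ is strictly increasing. The *$w$-constraint* requires the ratios $\langle w,s_j\rangle/\langle w,\pi_j\rangle$ to have a common value $\theta$. The choices $w=\mathbf 1$ and $w=\rho$ give $\mathtt{DemParity}$ and $\mathtt{EqOpt}$.

We first record the one-step conditions of Liu et al., for any number of groups.

**Lemma 5.1.** *Fix a population and an admissible $w$, and put $m_j=\langle w,\pi_j\rangle$. Feasible selections with rates $\beta_j$ and common ratio $\theta$ are optimal if and only if they are threshold selections and*

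$$\sum_jg_jm_j\frac uw\big(Q_j(\beta_j)\big)\le0\ \text{ unless }\theta=1,\qquad\sum_jg_jm_j\frac uw\big(Q_j^+(\beta_j)\big)\ge0\ \text{ unless }\theta=0.$$

*Proof.* If $s_j$ is not a threshold selection, there are $x<y$ with $s_j(x)>0$ and $s_j(y)<\pi_j(y)$. Remove mass $\varepsilon/w(x)$ at $x$ and add mass $\varepsilon/w(y)$ at $y$. For small $\varepsilon>0$, this preserves feasibility and strictly increases utility.

Among threshold selections, utility is a continuous piecewise linear function of $\theta$. Its right and left derivatives are the two displayed sums. These are nonincreasing in $\theta$, so the function is concave and the conditions characterize its maximizers. ∎

### 5.1 A Steady-State Theorem for $\mathtt{DemParity}$

Let $F=\{(x_j):\sum_jg_ju(x_j)>0\}$ be the set of jointly profitable score profiles. For a population $\pi=(\pi_j)$, define

$$\Psi(\pi)=\max_{x\in F}\ \min_j\ S_j(x_j).$$

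This function is nondecreasing in the tails and 1-Lipschitz in their maximum norm.

Since $F$ is closed upward, $(Q_j(\beta))_j\in F$ if and only if $\beta<\Psi(\pi)$. When there are no ties, utility therefore increases strictly up to rate $\Psi(\pi)$ and decreases strictly afterward. So $\Psi(\pi)$ is the unique optimal one-step rate.

**Theorem 5.2 (Steady states of $\mathtt{DemParity}$).** *For every $P$ and $\gamma\in[0,1)$, the steady states of $\mathtt{DemParity}$ are exactly the families $(\pi_j^\beta,s_j^\beta)_j$ for which*

$$\sum_jg_ju\big(\tilde Q_j(\beta)\big)\le0\ \text{ unless }\beta=1,\qquad\sum_jg_ju\big(\tilde Q_j^+(\beta)\big)\ge0\ \text{ unless }\beta=0.$$

*The outcome of group $j$ is $O_j(\beta)$. These rates form a nonempty closed interval. If there are no ties, the interval is the single point $\beta^*=\Psi(\tilde\pi)$.*

*Proof.* By Lemma 5.1, a steady state consists of threshold selections with a common rate $\beta$. By Lemma 4.1, it equals $(\pi_j^\beta,s_j^\beta)_j$.

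This family is a steady state exactly when it meets the inequalities of Lemma 5.1 with $w=\mathbf 1$. Lemma 4.1(a) turns them into the displayed inequalities, and Lemma 4.1(b) gives the outcome. The displayed inequalities are also the one-step optimality conditions for the fixed population $\tilde\pi$, which proves the last two claims. ∎

### 5.2 Steady States of $\mathtt{EqOpt}$ and Other Constraints

For a general weight, the denominator $\langle w,\pi_j^\beta\rangle$ depends on $\beta$. Put $f=Pw-w$. By (2) and Lemma 4.1(b), the denominator and the constrained ratio are

$$m_j(\beta)=\langle w,\nu_j\rangle+\kappa\int_0^\beta\tilde f\big(\tilde Q_j(z)\big)\,dz,\qquad R_j(\beta)=\frac1{m_j(\beta)}\int_0^\beta\tilde w\big(\tilde Q_j(z)\big)\,dz.$$

By Lemma 4.1(c), we may set $\beta_j=R_j^{-1}(\theta)$ for $\theta\in[0,1]$. Define

$$D(\theta)=\sum_jg_j\,m_j(\beta_j)\,\frac uw\big(\tilde Q_j(\beta_j)\big),$$

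and define $D^+(\theta)$ in the same way using $\tilde Q_j^+$.

**Theorem 5.3 (Steady states of $\mathtt{EqOpt}$).** *For every $P$, every $\gamma\in[0,1)$ and every admissible $w$, the steady states of the $w$-constraint are exactly the families $(\pi_j^{\beta_j},s_j^{\beta_j})_j$, with $\beta_j=R_j^{-1}(\theta)$, for which*

$$D(\theta)\le0\ \text{ unless }\theta=1,\qquad D^+(\theta)\ge0\ \text{ unless }\theta=0.$$

*The outcome of group $j$ is $O_j(\beta_j)$. At least one such $\theta$ exists. If $Pw=w$, these values of $\theta$ form an interval.*

*Proof.* By Lemmas 5.1 and 4.1, every steady state has the form $(\pi_j^{\beta_j},s_j^{\beta_j})_j$. Such a family is feasible exactly when the numbers $R_j(\beta_j)$ have a common value $\theta$. Substituting Lemma 4.1(a) into Lemma 5.1 gives the conditions for optimality, and Lemma 4.1(b) gives the outcome.

The functions $m_j$ and $R_j^{-1}$ are continuous, and $R_j^{-1}$ is strictly increasing. Also, $\tilde Q_j$ is right-continuous with left limits $\tilde Q_j^+$. Hence $D$ is right-continuous with left limits $D^+$. It follows that $\theta=\inf\{\theta'<1:D(\theta')\le0\}$ satisfies both conditions, where we take $\theta=1$ if the set is empty.

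If $Pw=w$, each $m_j$ is constant. Then $D$ and $D^+$ are nonincreasing, and the solutions form an interval. ∎

### 5.3 Convergence under $\mathtt{DemParity}$

Uniqueness does not imply convergence: the population dynamics of priority policies can cycle (Weber and Weiss, 1990). We study the process with a *review period* $L\ge1$. At each round $t$ divisible by $L$, the institution sets its rate to the current optimum $\Psi(\pi_t)$. Until the next review, it selects that top fraction of every group. Parity holds in every round, and $L=1$ means that the institution re-solves its problem every round.

**Theorem 5.4 (Convergence).** *Suppose that $P$ is monotone and there are no ties. In each of the following cases, the population converges to the unique steady state from every initial condition.*

*(a) $\gamma^{L+1}<(1-\gamma)^2$.*

*(b) $L=1$, some group $\mathsf B$ has $\tilde S_{\mathsf B}(c_0)\le\beta^*$, and either $\nu_{\mathsf B}$ dominates every $\nu_j$ or $g_{\mathsf B}u(c_0-1)+(1-g_{\mathsf B})u(C)<0$.*

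*In the following case, it converges geometrically from every sufficiently close initial condition.*

*(c) $L=1$, and $\beta^*$ is a value of $\tilde S_j$ for at most one group $j$.*

Case (a) covers $L=1$ when $\gamma<1/2$, and covers every $\gamma$ when $L$ is large enough.

Case (b) holds for every $\gamma$ if $u$ has no zero and $g_{\mathsf B}$ is close to one. Indeed, the profile with $x_{\mathsf B}=c_0$ and all other scores equal to $1$ then lies in $F$. This is the small-minority regime in which Liu et al. exhibit harm.

Case (c) holds for almost all entrant distributions. Full support gives $0<\beta^*<1$, and $\tilde S_j(c)$ is a nonconstant linear function of $\nu_j$ for $2\le c\le C$.

*Proof.* We first rewrite the update in terms of tails. For $x,y\in[C+1]$, let

$$K(y,x)=P(x,{\ge}y)-P(x-1,{\ge}y),$$

with the conventions $P(0,{\ge}y)=0$ and $P(C+1,{\ge}y)=1$. Since $P$ is monotone, $K$ is a stochastic matrix. Summation by parts shows that if $s$ has tail $\bar s$, then $sP$ has tail $K\bar s$.

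Fix a group and let $N$ be the tail of $\nu$. The threshold selection of rate $\beta$ has tail $\min(S,\beta)=\beta-(\beta-S)_+$. Thus (1) becomes

$$\begin{aligned}S'&=(1-\gamma)N+\gamma\big[K\min(S,\beta)+(S-\beta)_+\big]\\&=(1-\gamma)N+\gamma\big[S+(I-K)(\beta-S)_+\big].\end{aligned}\tag{4}$$

The map from one review to the next is continuous on a compact set. It therefore maps the set of limit points of any orbit onto itself. Each limit point thus lies on a trajectory indexed by all $t\in\mathbb Z$. For (a) and (b), it suffices to show that every such trajectory is the steady state. Fix one, with rates $\beta_t$.

*Step 1: The rate is never below $\beta^*$.* Unrolling (1) gives

$$\pi_t=\sum_{n\ge0}(1-\gamma)\gamma^n\,\nu P_{t-n}\cdots P_{t-1},$$

where $P_i$ takes a $P$-step with a score-dependent probability and otherwise stays put. We can realize the $n$th term by drawing $X_0,X_1,\dots$ in advance and moving along this sequence only upon selection. The final score is then at least $\min_{k\le n}X_k$. Hence $S_t\ge\tilde S$ in every group, and $\beta_t\ge\Psi(\tilde\pi)=\beta^*$.

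*Step 2: A contraction.* Let $\ell_t=\sum_{n\ge1}\gamma^n(\beta_{t-n}-S_{t-n})_+$. Its coordinate $y$ is the discounted mass of past selections made below score $y$. Iterating (4) gives

$$S_t=N+(I-K)\ell_t.\tag{5}$$

Substituting this into $\ell_{t+1}=\gamma[\ell_t+(\beta_t-S_t)_+]$ yields

$$\ell_{t+1}=\Phi_{\beta_t}(\ell_t),\qquad\Phi_\beta(\ell):=\gamma\max(\ell,\ \beta-N+K\ell).\tag{6}$$

The map $\Phi_\beta$ is nondecreasing in $\ell$ and $\beta$, and $\Phi_\beta(\ell+a)=\Phi_\beta(\ell)+\gamma a$ for scalars $a$. It is therefore a $\gamma$-contraction in the maximum norm. Applying the same construction to the stationary pair of rate $\beta$ shows that its fixed point $\ell^\beta$ satisfies $S^\beta=N+(I-K)\ell^\beta$.

For $b\ge0$, we have $\Phi_{\beta+b}(\ell^\beta+\kappa b)\le\ell^\beta+\gamma(\kappa+1)b=\ell^\beta+\kappa b$. Hence

$$\ell^{\beta+b}\le\ell^\beta+\kappa b.\tag{7}$$

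Put $d=\sup_t\beta_t-\beta^*\ge0$. Since $\ell_t$ is bounded, iterating (6) from the remote past gives

$$\ell^{\beta^*}\le\ell_t\le\ell^{\beta^*+d}.\tag{8}$$

By (5) and (8), it remains to prove that $d=0$.

*Step 3: Case (a).* Every $x\in F$ has a coordinate $j$ with $\tilde S_j(x_j)\le\beta^*$. Applying Lemma 4.1(d) to that coordinate gives

$$\Psi(\pi^\beta)\le\beta^*+\gamma(\beta-\beta^*)\qquad\text{for }\beta\ge\beta^*.\tag{9}$$

Let $t$ be a review time and put $\beta=\beta_t$. By (7) and (8),

$$-\kappa(\beta-\beta^*)\le\ell_t-\ell^\beta\le\kappa(\beta^*+d-\beta).$$

After $L$ applications of $\Phi_\beta$, all coordinates of $\ell_{t+L}-\ell^\beta$ lie in one interval of length $\gamma^L\kappa d$. Since $K$ is stochastic, (5) gives $\|S_{t+L}-S^\beta\|_\infty\le\gamma^L\kappa d$ in every group. By (9) and the Lipschitz property of $\Psi$,

$$\beta_{t+L}-\beta^*\le(\gamma+\gamma^L\kappa)\,d.$$

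The hypothesis says that $\gamma+\gamma^L\kappa<1$. Taking the supremum over review times gives $d=0$.

*Step 4: Case (b).* We claim that $\beta_t\le S_{\mathsf B,t}(c_0)$ for all $t$. If $g_{\mathsf B}u(c_0-1)+(1-g_{\mathsf B})u(C)<0$, every $x\in F$ has $x_{\mathsf B}\ge c_0$, and the claim follows.

Suppose instead that $\nu_{\mathsf B}$ dominates every $\nu_j$. Restart each group from $\nu_j$ at time $-n$, keeping the rates $\beta_t$. The first line of (4) is nondecreasing in $S$ and $N$, so dominance is preserved. The restarted process obeys (5) and (6) with $\ell_{-n}=0$. By contraction, it converges to our trajectory as $n\to\infty$. Thus $S_{j,t}\le S_{\mathsf B,t}$ for all $j$ and $t$. Every $x\in F$ has some $x_j\ge c_0$, which again proves the claim.

The claim implies that $\ell_t(c_0)=0$ in group $\mathsf B$. In that group, (5), (8) and Lemma 4.1(d) give

$$\beta_t\le S_t(c_0)=N(c_0)-(K\ell_t)(c_0)\le N(c_0)-(K\ell^{\beta^*})(c_0)\le S^{\beta^*}(c_0)\le\beta^*.$$

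Hence $d=0$.

*Step 5: Case (c).* Write $S_j^*$ for the steady-state tails. By hypothesis and Lemma 4.1(a), there is a group $\mathsf B$ such that every $j\ne\mathsf B$ has a score $x_j$ with $S_j^*(x_j+1)<\beta^*<S_j^*(x_j)$. In particular, $0<\beta^*<1$. Let $c$ be the lowest score of $\mathsf B$ that completes these scores to a profile in $F$. It exists because rates just below $\beta^*$ have their quantile profile in $F$.

For $\pi$ near the steady state and $\beta$ near $\beta^*$, we have $Q_j(\beta)=x_j$ for all $j\ne\mathsf B$. Then $\beta<\Psi(\pi)$ if and only if $\beta<S_{\mathsf B}(c)$. Therefore $\Psi(\pi)=S_{\mathsf B}(c)$ on a neighborhood of the steady state.

Let $H$ consist of the pairs $(\mathsf B,y)$ with $y\ge c$ and the pairs $(j,y)$ with $j\ne\mathsf B$ and $y>x_j$. On a small neighborhood, $\min(S_j(y),\Psi(\pi))$ equals $S_j(y)$ for $(j,y)\in H$, and equals $S_{\mathsf B}(c)$ otherwise.

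Let $a_t$ be the largest deviation $|S_{j,t}(y)-S_j^*(y)|$ over $H$, and let $b_t$ be the largest over all pairs. While the population stays in the neighborhood, (4) gives

$$a_{t+1}\le\gamma a_t,\qquad b_{t+1}\le\gamma(b_t+2a_t).$$

Hence $b_t\le(1+2t)\gamma^tb_0$. If $b_0$ is small enough, the population never leaves the neighborhood and converges geometrically. ∎

## 6 Conclusion and Future Work

The quantile description of delayed impact extends to repeated decisions once scores are replaced by their running minima. For demographic parity, this substitution and the adjusted outcome function $\tilde\Delta$ account for all of the feedback. Equal opportunity also depends on base rates that the policy itself changes, and this can make harm self-sustaining.

It remains open whether demographic parity converges globally for $L=1$ and every $\gamma$. It would also be useful to treat models in which rejection changes a score, where the running minimum argument no longer applies.

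## A Stationary Threshold Policies

### A.1 Proof of Lemma 4.1

Let $v=\pi-s$ be the rejected mass. Stationarity is equivalent to

$$(1-\gamma)v=(1-\gamma)\nu-s+\gamma sP.\tag{10}$$

We regard (10) as defining $v$ from $s$. It implies $|v|=1-|s|$. Stationary pairs therefore correspond exactly to vectors $s$ with $s\ge0$ and $v\ge0$.

For $c\in[C+1]$, let $r_c(y)=\Pr(X_T=y,\ M\ge c)$. This vector vanishes below $c$ and has mass $\tilde S(c)$. Splitting according to whether $T=0$ gives

$$r_c(y)=(1-\gamma)\nu(y)+\gamma(r_cP)(y)\qquad\text{for }y\ge c.\tag{11}$$

So when $s=r_c$, the vector $v$ vanishes on all scores at least $c$.

Fix $c\in[C]$. Having cutoff $c$ means that $s=0$ below $c$ and $v=0$ above $c$. Let the subscript $>c$ denote restriction to scores above $c$. Given the first condition, the second reads

$$s_{>c}\,(I-\gamma P_{>c})=(1-\gamma)\nu_{>c}+\gamma\,s(c)\,P(c,\cdot)_{>c}.$$

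The matrix $I-\gamma P_{>c}$ has a nonnegative inverse. The solutions thus form a line parametrized by $s(c)$, along which every coordinate of $s$ is nondecreasing.

For $y<c$, (10) shows that $v(y)$ is nondecreasing along this line, and is nonnegative when $s\ge0$. Since $|v|=1-|s|$ strictly decreases, $v(c)$ strictly decreases. By (11), $r_{c+1}$ is the point of the line with $s(c)=0$, and $r_c$ is the point with $v(c)=0$. The stationary pairs with cutoff $c$ therefore form exactly the segment from $r_{c+1}$ to $r_c$.

These segments join into a coordinatewise nondecreasing path from $r_{C+1}=0$ to $r_1$, which has mass one. The mass $\beta$ determines the point of the path, and does so continuously. This proves existence, uniqueness and continuity.

**(a)** The point of mass $\beta$ lies on segment $c$ exactly when $\tilde S(c+1)\le\beta\le\tilde S(c)$. If both inequalities are strict, the point is interior to the segment. Then $s(c)>0$ and $v(c)>0$, which gives the strict inequalities for $S^\beta$.

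**(b)** Let $\eta$ be the first time the chain is at most $c$. The event $M=c$ means that $\eta\le T$, that $X_\eta=c$, and that the chain stays at least $c$ from time $\eta$ to time $T$. The strong Markov property and the memorylessness of $T$ give

$$\langle f,r_c-r_{c+1}\rangle=\mathbb E[f(X_T);M=c]=\tilde\pi(c)\,\tilde f(c).$$

So $\langle f,s^\beta\rangle$ has slope $\tilde f(c)$ for $\tilde S(c+1)<\beta<\tilde S(c)$, where $\tilde Q(\beta)=c$. Integrating proves (b).

**(c)** Along segment $c$, the quantity $\langle w,s\rangle$ strictly increases with $\beta$. The coordinates of $v$ below $c$ are nondecreasing and have weight at most $w(c)$. Hence any increment of $\langle w,v\rangle$ is at most $w(c)$ times the increment of $|v|$, which is negative. The ratio $\langle w,s\rangle/(\langle w,s\rangle+\langle w,v\rangle)$ is therefore strictly increasing. It is continuous and runs from $0$ to $1$.

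**(d)** If $\beta\ge\tilde S(y)$, then $s^\beta\ge r_y$. Moreover, $v$ vanishes on scores at least $y$, because either $y=1$ and $\beta=1$, or (a) provides a cutoff below $y$. On those scores, $\pi^\beta=(1-\gamma)\nu+\gamma s^\beta P$. Subtracting (11) with $c=y$ and summing gives

$$S^\beta(y)-\tilde S(y)\le\gamma\,|s^\beta-r_y|=\gamma\big(\beta-\tilde S(y)\big).\qquad∎$$

For later use, the stationary selection of exactly the scores at least $c$ is $r_c$. Its outcome is

$$\langle\Delta,r_c\rangle=(1-\gamma)\langle V_c\Delta,\nu\rangle.\tag{12}$$

## B Proofs of Main Results

### B.1 Proof of Corollary 3.1

In the one-step model with data $(\tilde\pi_j,\tilde\Delta)$, the threshold selection of rate $\beta$ has outcome $O_j(\beta)$. The claim for $\mathtt{DemParity}$ is then Theorem 5.2.

For $\mathtt{MaxUtil}$, a selection is optimal exactly when it is a threshold selection with cutoff $c_0-1$ and, if $u(c_0-1)<0$, also with cutoff $c_0$. By Lemma 4.1(a), this holds at rate $\beta$ for $\pi_j^\beta$ if and only if it holds for $\tilde\pi_j$. Lemma 4.1(b) gives the outcome. ∎

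### B.2 Proof of Proposition 3.2

Take $C=5$ and steps of size one in Example 2.1. Let $u=\rho-7/10$, and let $\Delta$ be the expected score change. Take $\rho(5)=1$, so that score $5$ is absorbing. Let $\nu_{\mathsf B}$ be the point mass at $5$ and $\nu_{\mathsf A}$ the point mass at $x_0$. The two instances are as follows.

| $\rho$ | $g_{\mathsf A}$ | $x_0$ | $\Delta(x_0)$ |
|---|---|---|---|
| $(1/5,\ 2/5,\ 3/5,\ 4/5,\ 1)$ | $4/9$ | $2$ | $-1/5$ |
| $(1/20,\ 1/10,\ 11/20,\ 3/5,\ 1)$ | $8/25$ | $3$ | $1/10$ |

In both, $g_{\mathsf A}u(x)+g_{\mathsf B}u(5)$ is negative for $x=1$ and positive for $x\ge2$. Since $\tilde\pi_{\mathsf B}$ is the point mass at $5$, Theorem 5.2 gives the unique rate $\tilde S_{\mathsf A}(2)$. By (12), the outcome is $(1-\gamma)V_2\Delta(x_0)$. At $\gamma=0$ this equals $\Delta(x_0)$.

As $\gamma\to1$, $V_2\Delta(x_0)$ tends to the expected displacement before the chain reaches $1$ or $5$. This is $1+4p-x_0$, where $p$ is the probability of reaching $5$ first. The gambler's ruin formula gives

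$$p=\frac{\sum_{i=1}^{x_0-1}d_i}{\sum_{i=1}^4d_i},\qquad d_i=\prod_{x=2}^i\frac{1-\rho(x)}{\rho(x)}.$$

In the first instance, $d=(1,3/2,1,1/4)$ and $p=4/15$, so the limit is $1/15>0$. In the second, $d=(1,9,81/11,54/11)$ and $p=22/49$, so the limit is $-10/49<0$. ∎

### B.3 Proof of Proposition 3.3

Use the chain and utility of the first instance above, so that $\rho(x)=x/5$ and $\Delta=(1/5,-1/5,1/5,3/5,0)$. Keep $\nu_{\mathsf B}$ at score $5$, and take

$$\gamma=\tfrac12,\qquad g_{\mathsf A}=\tfrac59,\qquad\nu_{\mathsf A}=\big(\tfrac9{20},\tfrac12,\tfrac1{20},0,0\big).$$

The entrants of $\mathsf A$ have mean score $8/5$.

Suppose that $\pi_{\mathsf B}=\nu_{\mathsf B}$ and that $\pi_{\mathsf A}$ has mean $\mu\in[1,5]$. Then $m_{\mathsf A}=\mu/5$ and $m_{\mathsf B}=1$. When the marginal score in $\mathsf A$ is $x$, nine times the derivative in Lemma 5.1 is

$$\mu\Big(1-\frac7{2x}\Big)+\frac65.\tag{13}$$

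This is negative for $x=1$ and positive for $x\ge3$. For $x=2$ it has the sign of $8/5-\mu$. So $\mathtt{EqOpt}$ selects the scores at least $3$ when $\mu>8/5$, and the scores at least $2$ when $\mu<8/5$.

For $c\in\{2,3\}$, the function $V=V_c\Delta$ vanishes at $1$ and $5$ and satisfies

$$V(4)=\tfrac35+\tfrac1{10}V(3),\qquad V(3)=\tfrac15+\tfrac3{10}V(4)+\tfrac15V(2).$$

- For $c=3$, we have $V(2)=0$ and $V(3)=38/97$. By (12), the outcome is $19/1940>0$.
- For $c=2$, we have $V(2)=-\frac15+\frac15V(3)$. Thus $V(3)=34/93$ and $V(2)=-59/465$. The outcome is $-7/310<0$.

Since $\kappa=1$, the stationary mean is $8/5$ plus the outcome. Each of the two policies is therefore optimal for its own stationary population, and both give steady states.

At each steady state, the signs in (13) are strict. The true positive rate also lies strictly between $0$ and $1$, because $\pi_{\mathsf A}\ge\nu_{\mathsf A}/2$. For all nearby populations, the unique optimum therefore selects exactly the scores at least $c$ in $\mathsf A$, and selects only from the absorbing score $5$ in $\mathsf B$. Near the steady state, each group thus evolves by $\pi\mapsto\frac12\nu+\frac12\pi P'$ for a fixed stochastic matrix $P'$. This map is a contraction in the $\ell_1$ norm, so both steady states are locally attracting.

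For $\mathtt{DemParity}$, the sum $5u(x)+4u(5)$ is positive for $x\ge3$ and negative otherwise. By Theorem 5.2, the unique steady state selects exactly the scores at least $3$ in $\mathsf A$. Its outcome is $19/1940$. ∎

### B.4 Proof of Corollary 3.4

By Proposition 4.2, $\tilde\Delta$ is negative exactly on $\{1,\dots,h\}$, and $\Delta(h)\le\tilde\Delta(h)<0$. Assumption 1 then gives $u(h)<0$. For $w=\mathbf 1$ or $w=\rho$, put

$$E=g_{\mathsf A}\,\frac{w(1)}{w(h)}\,u(h)+g_{\mathsf B}\,u(C).$$

This is negative when $g_{\mathsf A}$ exceeds the corresponding threshold and positive when $g_{\mathsf A}$ is below it.

**(a)** Suppose a steady state has $O_{\mathsf A}(\beta_{\mathsf A})<0$. Then $\beta_{\mathsf A}>0$, so $\theta>0$. Since $\tilde Q_{\mathsf A}(z)\ge\tilde Q_{\mathsf A}^+(\beta_{\mathsf A})$ for $z<\beta_{\mathsf A}$, we must also have $\tilde Q_{\mathsf A}^+(\beta_{\mathsf A})\le h$. Using $m_{\mathsf A}\ge w(1)$ and $m_{\mathsf B}\le w(C)$, Theorem 5.3 gives $0\le D^+(\theta)\le E$. This is impossible when $E<0$.

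**(b)** Let $\nu_{\mathsf B}$ be the point mass at $C$. Let $\nu_{\mathsf A}$ put mass $\varepsilon>0$ at $h$ and the rest at $1$. Then $\tilde\pi_{\mathsf A}$ is supported on $\{1,\dots,h\}$, so every positive rate actively harms $\mathsf A$. Also $\tilde Q_{\mathsf A}(0)=h$ and $\tilde Q_{\mathsf B}(0)=C$. Hence

$$D(0)=g_{\mathsf A}\,\langle w,\nu_{\mathsf A}\rangle\,\frac{u(h)}{w(h)}+g_{\mathsf B}\,u(C)\longrightarrow E\qquad\text{as }\varepsilon\to0.$$

If $E>0$, then $D(0)>0$ for small $\varepsilon$. By Theorem 5.3, steady states exist and all of them have $\theta>0$. Each one therefore actively harms $\mathsf A$. ∎
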